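\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=(\roman*),ref=(\roman*)}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{U}}

\begin{document}

\title{\textbf{Explicit Measurable Value Functions in}\\
\textbf{Multistage Stochastic Programming}}
\author{Claude}
\date{Autonomous unpublished manuscript}
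\maketitle

\begin{abstract}
The intermediate value functions of a multistage stochastic program are
determined only up to a null set, which varies with the past decisions.
By a theorem of Dommel and Pichler, they have a jointly measurable version,
H\"older continuous in the decisions, if the objective is H\"older
continuous in the decisions.

This note writes such a version down. It is a single infimum over rational
decisions, and each required property is read off from the formula. The proof
needs no continuity theorem for stochastic processes, no extension theorem
and no theorem on Carath\'eodory functions. The version keeps the H\"older
exponent and the constant of the objective.

\medskip
\noindent\textbf{Keywords:} Multistage stochastic optimization $\cdot$
value function $\cdot$ measurable version
\end{abstract}

\section{Introduction}

Multistage stochastic programs are usually solved one stage at a time. The
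stages are linked by value functions, which record the least expected cost
that can still be achieved after given observations and decisions. For fixed
decisions this cost is an essential infimum of conditional expectations, so it
is specified almost surely only. There are uncountably many decisions, and the
representatives must be chosen consistently before a random decision can be
inserted.

Dommel and Pichler~\cite[Theorem~4.2]{DP} obtain such a choice for objectives
which are H\"older continuous in the decisions with exponent~$\alpha$. Their
version at stage~$t$ is jointly Borel measurable and locally H\"older
continuous with exponents below $\alpha/(t+2)$. They apply the
Kolmogorov--Chentsov theorem to the conditional cost of a fixed policy and
then invoke a theorem of Gowrisankaran~\cite{Gow} on joint measurability.

\medskip

A more elementary route is available from the theory of normal integrands,
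cf.\ Bismut~\cite{Bis} and, for its use in dynamic programming,
Evstigneev~\cite{Evs}. The simplest argument we know is the one for conditional
expectations of Lipschitz integrands in Pennanen and
Perkki\"o~\cite[Theorem~4]{PP}, who largely follow Bismut. It starts from an
almost sure estimate of the increments and removes a null set, so that the
estimate holds on a countable dense set. It then extends each remaining path
by continuity, uses that Carath\'eodory functions are jointly measurable, and
identifies the extension by a passage to the limit. R\'asonyi and
Stettner~\cite[Proposition~4.4]{RS} treat essential suprema of concave
utilities by a similar extension. This scheme can be adapted to the theorem
of~\cite{DP}, and it then gives the exponent~$\alpha$ as well.

We keep the estimate of the increments and replace the construction after it
by the formula
\[
\hat v_t(x,u)=\inf_{q\in\Q^{t+1}}\bigl\{v_t(x,q)+d_t(u,q)\bigr\},
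\]
where $d_t$ is a distance between decisions. Envelopes of this kind are
classical. They are the extension formula of McShane~\cite{McS} and the
Pasch--Hausdorff envelope in Rockafellar and Wets~\cite[Example~9.11]{RW},
and restricting an infimum to a countable set is a standard way to make it
measurable. In~\cite[Theorem~8]{PP} such an envelope approximates the integrand
\emph{before} conditioning. Here it is applied \emph{after} conditioning and
minimizing, to arbitrary representatives. It is jointly measurable and
continuous in~$u$ whatever these representatives are, so there is no path to
extend and no convergence to establish. One chain of two inequalities shows
that it is a version.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:value} proves
the theorem and shows that the same inequalities cover random decisions.
The examples in Section~\ref{sec:examples} concern the exponent and the
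finiteness of the value function.

\section{Mathematical setting}\label{sec:setting}

Value functions are composed of two operations, conditioning and minimizing.
We record the one property of this composition which the proof uses, and then
recall the optimization problem.

\subsection{Conditional expectation and essential infimum}

Let $(\Omega,\mathcal F,P)$ be a probability space and $\G\subset\mathcal F$
a $\sigma$-algebra. Random variables may take the values $\pm\infty$. The
conditional expectation $\E(Y\mid\G)=\E(Y^+\mid\G)-\E(Y^-\mid\G)$
\emph{exists} if, almost surely, at least one of the two terms is finite. It is
monotone in~$Y$, and $\E(Y+Z\mid\G)=\E(Y\mid\G)+Z$ for every finite,
$\G$-measurable~$Z$.

The \emph{essential infimum} of a family of random variables is its greatest
lower bound in the almost sure order. It exists and equals the infimum of a
countable subfamily, cf.\ F\"ollmer and Schied~\cite[Appendix~A.5]{FS}.

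\begin{lem}[Monotonicity]\label{lem:mono}
Let $Z$ be finite and $\G$-measurable, and let $Y_w\le Y'_w+Z$ for every
index~$w$. If the conditional expectations exist, then
\[
\essinf_w\E(Y_w\mid\G)\le\essinf_w\E(Y'_w\mid\G)+Z\qquad\text{a.s.}
\]
\end{lem}

\begin{proof}
Call the left-hand side $I$. Then $I-Z\le\E(Y_w\mid\G)-Z\le\E(Y'_w\mid\G)$
a.s.\ for every~$w$, so $I-Z$ is a lower bound of the second family.
\end{proof}

\subsection{The multistage optimization problem}

The setting is that of~\cite{DP}. The observations form a real-valued process
$X=(X_0,\dots,X_T)$, and $X_{:t}\coloneqq(X_0,\dots,X_t)$ has law~$\mu_t$.
The objective is a Borel function $v\colon\R^{T+1}\times\R^{T+1}\to\R$,
and the problem is
\begin{equation}\label{eq:problem}
\inf_{U\in\Pol}\E v(X,U)
\end{equation}
for a nonempty class $\Pol$ of processes adapted to~$X$. The decisions of a
policy after stage~$t$ have the form $w(X)$ with a Borel map
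$w\colon\R^{T+1}\to\R^{T-t}$, and $\Pol_{t+1:T}$ is the set of these maps
(for $t=T$ this argument is absent). Likewise, $\Pol_t$ is the set of decision
rules at stage~$t$. No structure is required of these sets. Norms are Euclidean.

\section{The value process}\label{sec:value}

Fix a stage $t\in\{0,\dots,T\}$. From now on $x\in\R^{t+1}$ denotes the
observations and $u\in\R^{t+1}$ the decisions up to this stage.

\subsection{Existence of a measurable version}

The following definition is from~\cite[Definition~4.1]{DP}. As there, the
conditional expectations in it are supposed to exist.

\begin{defn}[Value function and versions]
For each $u\in\R^{t+1}$ let $v_t(\cdot,u)$ be any Borel function with
\begin{equation}\label{eq:vt}
v_t(X_{:t},u)=\essinf_{w\in\Pol_{t+1:T}}
\E\bigl(v(X,u,w(X))\bigm|X_{:t}\bigr)\qquad\text{a.s.}
\end{equation}
We call $v_t$ the \emph{intermediate value function}. A function $\hat v_t$ is
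a \emph{version} of $v_t$ if, for every~$u$, we have
$\hat v_t(\cdot,u)=v_t(\cdot,u)$ $\mu_t$-a.e.
\end{defn}

The next theorem contains~\cite[Theorem~4.2]{DP}, where $v_t$ is treated as
real-valued and the exponent is $\tilde\alpha\in(0,\alpha/(t+2))$.

\begin{thm}[Measurable version of the value function]\label{thm:main}
Suppose that there are $C,\alpha,\delta>0$ with
\begin{equation}\label{eq:holder}
|v(y,a)-v(y,a')|\le C\|a-a'\|^\alpha
\qquad\text{for all }y,a,a'\in\R^{T+1}\text{ with }\|a-a'\|\le\delta.
\end{equation}
Then $v_t$ has a
$\mathcal B(\R^{t+1})\otimes\mathcal B(\R^{t+1})$-measurable version
$\hat v_t$ such that
\begin{equation}\label{eq:claim}
\hat v_t(x,u)\le\hat v_t(x,u')+C\|u-u'\|^\alpha
\qquad\text{for all }x,u,u'\text{ with }\|u-u'\|\le\delta.
\end{equation}
If $v_t(\cdot,0)$ is finite $\mu_t$-a.e., then $\hat v_t$ can be chosen
real-valued, and every $\hat v_t(x,\cdot)$ is locally H\"older continuous with
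each exponent $\tilde\alpha\in(0,\alpha]$.
\end{thm}

For the proof we measure the distance of two decisions by the largest
difference in cost which they can cause,
\[
d_t(u,u')\coloneqq\sup_{y\in\R^{T+1},\ z\in\R^{T-t}}
\bigl|v(y,u,z)-v(y,u',z)\bigr|.
\]
As a supremum distance, $d_t$ is symmetric and satisfies the triangle
inequality. By~\eqref{eq:holder},
\begin{equation}\label{eq:d}
d_t(u,u')\le C\|u-u'\|^\alpha\qquad\text{if }\|u-u'\|\le\delta.
\end{equation}
Hence $d_t$ is finite (cut the segment from $u$ to $u'$ into pieces of length
at most~$\delta$), and $d_t(\cdot,q)$ is continuous, because
$|d_t(u,q)-d_t(u',q)|\le d_t(u,u')$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $v(X,u,w(X))\le v(X,u',w(X))+d_t(u,u')$ for every~$w$. So
Lemma~\ref{lem:mono} gives, for each pair $u,u'$,
\begin{equation}\label{eq:incr}
v_t(\cdot,u)\le v_t(\cdot,u')+d_t(u,u')\qquad\mu_t\text{-a.e.}
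\end{equation}
Define, for all $x$ and $u$,
\begin{equation}\label{eq:formula}
\boxed{\ \hat v_t(x,u)\coloneqq
\inf_{q\in\Q^{t+1}}\bigl\{v_t(x,q)+d_t(u,q)\bigr\}.\ }
\end{equation}
\begin{enumerate}
\item\label{it:meas} \emph{Measurability.} Each of the countably many terms
in~\eqref{eq:formula} is a Borel function of~$x$ plus a finite continuous
function of~$u$. Their infimum is thus jointly measurable.

\item\label{it:cont} \emph{Continuity.} Inserting
$d_t(u,q)\le d_t(u',q)+d_t(u,u')$ in~\eqref{eq:formula} gives
\begin{equation}\label{eq:lip}
\hat v_t(x,u)\le\hat v_t(x,u')+d_t(u,u')\qquad\text{for all }x,u,u',
\end{equation}
which implies~\eqref{eq:claim} by~\eqref{eq:d}.

\item\label{it:vers} \emph{Version.} Fix $u$. By~\eqref{eq:incr}, used in both
directions, $\mu_t$-almost every $x$ satisfies
\[
v_t(x,u)\le v_t(x,q)+d_t(u,q)\le v_t(x,u)+2\,d_t(u,q)
\qquad\text{for all }q\in\Q^{t+1}.
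\]
Take the infimum over $q$. As $\inf_q d_t(u,q)=0$ by~\eqref{eq:d}, we get
$\hat v_t(x,u)=v_t(x,u)$.
\end{enumerate}
This proves the first assertion. If $v_t(\cdot,0)$ is finite a.e., then
$N\coloneqq\{x\colon|\hat v_t(x,0)|=\infty\}$ is a Borel null set, and
$\hat v_t(x,\cdot)$ is finite for $x\notin N$ by~\eqref{eq:lip}. Setting
$\hat v_t(x,\cdot)\coloneqq0$ for $x\in N$ preserves
\ref{it:meas}--\ref{it:vers}. The smaller exponents follow from
$r^\alpha\le\delta^{\alpha-\tilde\alpha}r^{\tilde\alpha}$ for
$0\le r\le\delta$.
\end{proof}

\begin{rem}[Lipschitz objectives]
The distance $d_t$ serves only to handle the restriction
$\|a-a'\|\le\delta$ and all $\alpha>0$ at once. If~\eqref{eq:holder} holds
without this restriction and $\alpha\le1$, one may simply use
$C\|u-u'\|^\alpha$ in its place. A random constant is no obstacle either.
For an integrand with integrable Lipschitz constant~$\rho$, as
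in~\cite[Theorem~4]{PP}, steps \ref{it:meas}--\ref{it:vers} apply with the
distance $L\|u-u'\|$, where $L$ is a finite, nonnegative version of
$\E(\rho\mid\G)$.
\end{rem}

\subsection{Random decisions}

The value process of a policy $U$ is $\hat v_t(X_{:t},U_{:t})$. Joint
measurability makes it a random variable, but does not yet identify it as the
optimal conditional cost. Such identities are commonly proved by approximation
with step functions, cf.~\cite[Theorem~4]{PP} and~\cite[Proposition~4.10]{RS}.
Here it suffices to repeat step~\ref{it:vers}. Condition~\eqref{eq:holder}
remains in force.

\begin{prop}[Substitution]\label{prop:subst}
For every $\sigma(X_{:t})$-measurable $U_{:t}$ with values in $\R^{t+1}$,
\[
\hat v_t(X_{:t},U_{:t})=\essinf_{w\in\Pol_{t+1:T}}
\E\bigl(v(X,U_{:t},w(X))\bigm|X_{:t}\bigr)\qquad\text{a.s.}
\]
\end{prop}

\begin{proof}
The variables $v(X,U_{:t},w(X))$ and $v(X,q,w(X))$ differ by at most
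$d_t(U_{:t},q)$, which is finite and $\sigma(X_{:t})$-measurable. So the
right-hand side $I$ is well defined, and by Lemma~\ref{lem:mono}, almost surely,
\[
I\le v_t(X_{:t},q)+d_t(U_{:t},q)\le I+2\,d_t(U_{:t},q)
\qquad\text{for all }q\in\Q^{t+1}.
\]
The infimum over $q$ gives the claim.
\end{proof}

The second value function of~\cite{DP}, in which the decision at stage~$t$ is
still open, is covered too.

\begin{cor}[The value before the decision]
For $t\ge1$ the function
\[
V_t(x,b)\coloneqq\essinf_{\tilde u_t\in\Pol_t}
\hat v_t\bigl(x,b,\tilde u_t(x)\bigr),\qquad b\in\R^t,
\]
with the essential infimum taken under~$\mu_t$, has a jointly measurable
version which satisfies~\eqref{eq:claim} in the variable~$b$.
\end{cor}

\begin{proof}
By definition, $d_t\bigl((b,s),(b',s)\bigr)\le d_{t-1}(b,b')$ for all
$s\in\R$. With~\eqref{eq:lip} and Lemma~\ref{lem:mono} this gives
$V_t(\cdot,b)\le V_t(\cdot,b')+d_{t-1}(b,b')$ a.e. Steps
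\ref{it:meas}--\ref{it:vers} therefore apply to
$\inf_{q\in\Q^t}\{V_t(x,q)+d_{t-1}(b,q)\}$.
\end{proof}

\begin{rem}[Pathwise description]
Let $\hat v_t^w$ be the envelope~\eqref{eq:formula} for the single
policy~$w$. Choose a countable set $W\subset\Pol_{t+1:T}$ which realizes the
essential infimum~\eqref{eq:vt} at every rational~$u$. Exchanging the infima
over $q$ and $w$ shows that, for $\mu_t$-almost every~$x$,
\[
\hat v_t(x,u)=\inf_{w\in W}\hat v_t^w(x,u)\qquad\text{for all }u.
\]
Any given policy may be added to~$W$. Hence $\hat v_t$ is also the essential
infimum of all $\hat v_t^w$ on the product space, under the product of $\mu_t$
and Lebesgue measure. It thus makes no difference whether $u$
in~\eqref{eq:vt} is read as a parameter or as a second variable.
\end{rem}

\section{Specific objective functions}\label{sec:examples}

The first example shows that the exponent in Theorem~\ref{thm:main} cannot be
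raised. The other two explain its finiteness condition.

\begin{example}[Sharpness]
Let $v(y,a)=C|a_0|^\alpha$ with $0<\alpha\le1$, so that
$v_t(x,u)=C|u_0|^\alpha$. For almost every~$x$, a version which is continuous
in~$u$ agrees with this function at all rational~$u$, and hence at all~$u$.
So neither the exponent nor the constant in~\eqref{eq:claim} can be improved.
For $\alpha>1$, condition~\eqref{eq:holder} forces $v$ to be independent of
the decisions.
\end{example}

\begin{example}[Objectives bounded from below]
Assume~\eqref{eq:holder}, $v\ge c>-\infty$, and $\E v(X,U)<\infty$ for some
$U\in\Pol$. Proposition~\ref{prop:subst} gives
$c\le\hat v_t(X_{:t},U_{:t})\le\E(v(X,U)\mid X_{:t})<\infty$ a.s.
By~\eqref{eq:lip}, $v_t(\cdot,0)$ is finite a.e., so there is a real-valued
version.
\end{example}

\begin{example}[Infinite values]
Let $T=2$ and $v(y,a)=a_2\operatorname{sign}(y_1)$, let $X_1=\pm1$ with equal
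probability, and let $\Pol$ consist of all deterministic policies. The optimal
value of~\eqref{eq:problem} is~$0$, but $v_1=-\infty$. A finite optimal value
alone therefore does not ensure a real-valued version.
\end{example}

\section{Summary}

Conditional expectation and essential infimum preserve order and commute with
adding constants. The value function therefore inherits the increment bounds
of the objective almost surely, and the envelope~\eqref{eq:formula} turns them
into bounds which hold everywhere. The envelope is measurable because the
rationals are countable, continuous by the triangle inequality, and a version
because the rationals are dense. This proves the theorem of Dommel and Pichler
with the best possible exponent.

\end{document}
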